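# OGAT-GMM: Optimistic Adversarial Training Learns Every Gaussian Mixture with a Shared Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) are trained by gradient steps in a zero-sum game, and this training can lose modes even on Gaussian mixture models (GMMs). Farnia, Wang, Das and Jadbabaie asked whether a better design of the game removes the problem, and analyzed the stationary points of one design for two symmetric, well-separated Gaussians. We answer the question for all mixtures of $k$ Gaussians in $\mathbb R^d$ with a shared covariance. Our generator has exactly $k$ components, and our discriminator is linear in a fixed set of sinusoidal and quadratic features. From a data-independent random initialization, optimistic gradient descent ascent learns the weights, means and covariance with high probability. No separation and no lower bound on the weights is assumed. For every fixed $k$, the numbers of samples and iterations are polynomial in the dimension and the inverse accuracy. We also show that for $k\ge3$, every linear discriminator with weight decay gives the generator a spurious local minimum for some univariate target. Our proof therefore follows the training trajectory: optimism moves the generator's moments along a straight line, and a random line misses the mode-collapsed generators, which have codimension two.

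## 1 Introduction

A generative adversarial network [1] fits a generator to data by playing it against a discriminator. Its best-known failure is *mode collapse*, in which the trained generator misses part of a multi-modal distribution. The failure already occurs on Gaussian mixtures, which makes them a natural test for a theory of GAN training.

Farnia, Wang, Das and Jadbabaie [2] asked whether this weakness is inherent in adversarial training or comes from a poor choice of players and objective. Their GAT-GMM framework targets mixtures with a shared covariance, using a random linear generator and a discriminator with a quadratic weight penalty. They proved that gradient descent ascent reaches a stationary point. For two symmetric, well-separated components, they also proved that the truth is the only stationary point in a region of well-separated generators. Recovery from a random start, overlapping components, and all $k\ge3$ remained open.

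Three components are a barrier for likelihood methods too. With equal weights and identity covariance, the population likelihood can have bad local maxima, and randomly initialized expectation-maximization (EM) can fail with probability $1-e^{-\Omega(k)}$ [3].

We show that adversarial training can pass this barrier for the whole shared-covariance class. We call the method *Optimistic Generative Adversarial Training for GMMs (OGAT-GMM)*. To our knowledge, it is the first local-search method, adversarial or not, proved to fit every such mixture in every dimension using exactly $k$ components and a random start.

The idea is geometric. Along one direction, the generator has $2k$ parameters, and we compare it with the data through $2k$ real trigonometric moments. Generators that have lost a component occupy a set of dimension at most $2k-2$ in moment space. Descent on a loss can be attracted to this set. A discriminator that is unpenalized on these features and updated optimistically instead drives the moments straight toward those of the data, and a random segment avoids a set of codimension two. The remaining parameters solve a problem that is convex after a change of variables.

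Our contributions are:

- A proof that weight decay on any linear discriminator produces spurious local minima for $k\ge3$ (Theorem 1).
- A global convergence guarantee for OGAT-GMM on arbitrary normalized data, with an iteration bound independent of the dimension (Theorem 2).
- A learning guarantee for every shared-covariance mixture, with error $\varepsilon$ and confidence $1-\delta$, using $(kd/\varepsilon\delta)^{O(k^2)}$ samples and iterations (Theorems 3 and 4).
- The parametric rate $n^{-1/2}$, with dimension dependence $d^{O(k)}$, when the target has $k$ distinct components, however much they overlap (Theorem 4).

## 2 Related Work

**Theory of GANs:** Local convergence of regularized GAN training is studied in [4, 5]. Global results cover single Gaussians [6] and one-layer generators [7]. References [8, 9] exploit hidden convexity in games. The rates in [9] assume that the parameterization has a uniformly nonsingular Jacobian. For mixtures that assumption fails at mode collapse, and our main task is to prove it along the trajectory. Optimism was brought to GANs in [10], and [11] allows a general optimism coefficient. Its equivalence with augmented Lagrangian methods is described in [12]. Following a segment that avoids critical values goes back to Smale's analysis of root finding [13].

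**GANs for Learning GMMs:** The closest work is [2]. We keep its random linear generator, quadratic discriminator term, and use of a distinguished direction. Bai, Ma and Risteski [14] construct statistically adequate discriminators for mixtures without analyzing training. Li, Madry, Peebles and Schmidt [15] study two univariate components. They prove convergence with an optimal discriminator and exhibit failures of first-order dynamics. For the univariate Gaussian kernel, [16] shows that sufficient over-parameterization removes spurious minima of the maximum mean discrepancy between atomic measures. Our Theorem 1 builds on the component-duplication construction of [17].

**Theory of Learning GMMs:** EM converges globally for two balanced components with known covariance [18, 19]. Over-parameterized gradient EM converges for well-separated mixtures with identity covariance [20], while separation $d^{1/2-c}$ can be insufficient for a closely related scheme [21]. Balanov and Bendory [22] recently proved global convergence of population EM with free weights, in one dimension and with known variance. They also show that escaping a saddle there can take exponentially long.

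Algebraic algorithms learn general mixtures in polynomial time for fixed $k$ [23, 24], and attain the optimal density estimation rate when the covariance is known [25]. Our contribution concerns training dynamics and does not improve on the best such running times. Identification of a shared variance from moments is due to Lindsay [26], and has a Toeplitz analogue in Pisarenko's method [27]. Lindsay and Basak [28] lift one projection to all coordinates through mixed moments, and [23] uses random projections to preserve distinct components. Our Lemma 3 is a trigonometric version of the interpolation technique of Wu and Yang [29]. Homotopy methods for the complex moment equations appear in [30].

## 3 Preliminaries

Throughout, $k\ge2$ and $d\ge1$. We write $|\cdot|$ for Euclidean and Frobenius norms and regard $\mathbb C^k$ as $\mathbb R^{2k}$ with its real inner product. The letter $C$ denotes an absolute constant that may change between occurrences, and $O(\cdot)$ hides only absolute constants.

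### 3.1 Gaussian Mixture Models

The target is $P^*=\sum_{l=1}^k w_l^*\mathcal N(\mu_l^*,\Sigma^*)$. Weights may vanish, means may coincide, and $\Sigma^*$ may be singular. Thus $k$ is only an upper bound on the number of components. We measure the error of a fitted mixture by

$$\mathrm{Err}=W_1\Big(\sum_l w_l\delta_{\mu_l},\ \sum_l w_l^*\delta_{\mu_l^*}\Big)+|\Sigma-\Sigma^*|,$$

where $W_1$ is the 1-Wasserstein distance. If $\Sigma^*\succeq s_0I$ with $0<s_0\le1$, the standard total variation bounds between Gaussians [31] show that the mixtures are within total variation distance $2\,\mathrm{Err}/s_0$.

### 3.2 Trigonometric Moments and Algebraic Sets

For a probability measure $\nu$ on $\mathbb R$ or on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\nu_j=\int e^{ijx}d\nu$. Its *moment vector* is $(\nu_1,\dots,\nu_k)$, and its Toeplitz matrix is $H(\nu)=(\nu_{j-j'})_{0\le j,j'<k}$. We use two known results.

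**Lemma 1** (Carathéodory; see [32, Chapter 4]). *A singular, positive semidefinite $k\times k$ Toeplitz matrix with unit diagonal equals $H(\nu)$ for a probability measure $\nu$ on $\mathbb T$ with at most $k-1$ atoms.*

**Lemma 2** (Basu and Lerario [33, Theorem 1.1]). *Let $\mathcal V\subset\mathbb R^p$, $p\ge2$, be the zero set of a nonzero polynomial of degree at most $N$. If $x$ is uniform in a ball of radius $R$ and $\rho\le R/((4N+1)(p-1))$, then $\Pr(\operatorname{dist}(x,\mathcal V)\le\rho)\le16e\,pN\rho/R$.*

## 4 A Moment-based Design of GAN Players for GMMs

The strategy in [2] is to make the discriminator's problem strongly concave with a weight penalty, and then rule out false stationary points of the generator's loss. For a linear discriminator $\langle h,\varphi(x)\rangle$ with penalty $\frac12|h|^2$, that loss is

$$\tfrac12\big|\mathbb E_{P^*}\varphi-\mathbb E_{P_\theta}\varphi\big|^2,\tag{1}$$

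where $P_\theta$ is the generator's distribution. When the weights and variance are learned, no choice of features makes this strategy work.

**Theorem 1.** *Let $k\ge3$, and let $\varphi$ be any measurable map of at most polynomial growth from $\mathbb R$ to a separable Hilbert space. Let $P_\theta$ range over univariate $k$-component mixtures, parameterized by their positive weights, means and positive shared variance. For some target $P^*$ in this family, (1) has a local minimizer with $P_\theta\ne P^*$.*

*Proof.* See Appendix A.1. ∎

We therefore leave part of the discriminator unpenalized, and choose its features for the geometry of their moment map.

Draw a uniformly random unit vector $u$. Use orthonormal coordinates $x=(x_1,x_\perp)$ with $x_1=\langle u,x\rangle$. For $Z\sim\mathcal N(0,I_d)$ and an independent label with $\Pr(Y=l)=w_l$, the generator is

$$G_\theta=\big(a_Y+\sigma Z_1,\ \ b_Y+cZ_1+S^{1/2}Z_\perp\big).\tag{2}$$

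Its means and covariance are

$$\mu_l=(a_l,b_l),\qquad \Sigma=\begin{pmatrix}\sigma^2&\sigma c^T\\ \sigma c&cc^T+S\end{pmatrix}.$$

Every shared-covariance mixture has this form. We split $\theta=(\xi,\zeta)$ into $\xi=(w,a,\sigma)$ and $\zeta=(b,c,S)$. The block $\xi$ lies in the $2k$-dimensional affine space $\sum_lw_l=1$, and its gradients are taken within that space. The block $\zeta$ lies in the convex set

$$\mathcal K=\{(b,c,S):\ \max_l|b_l|\le1,\ |c|\le1,\ S\succeq0\}.$$

The discriminator is

$$D_{f,h}(x)=\big\langle f,(e^{ijx_1})_{j=1}^k\big\rangle+\langle h,\phi(x)\rangle,\qquad \phi(x)=\big((x_\perp e^{ijx_1})_{j=0}^k,\ x_\perp x_\perp^T\big).\tag{3}$$

Under the generator, its two groups of features have expectations

$$m(\xi)=\Big(e^{-j^2\sigma^2/2}\sum_lw_le^{ija_l}\Big)_{j=1}^k,$$

$$\Phi(\theta)=\Big(\Big(e^{-j^2\sigma^2/2}\sum_lw_l(b_l+ij\sigma c)e^{ija_l}\Big)_{j=0}^k,\ \ \sum_lw_lb_lb_l^T+cc^T+S\Big).\tag{4}$$

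Let $J(\xi)$ be the $2k\times2k$ Jacobian of $m$. The moment vectors of collapsed generators lie in

$$\mathcal D=\Big\{(v^{j^2}\nu_j)_{j=1}^k:\ v\in[0,1],\ \nu\text{ a probability measure with at most }k-1\text{ atoms}\Big\}.$$

**Proposition 1.**

*(a) For $w$ in the simplex, $m(\xi)$ determines $\sigma^2$ and the measure $\sum_lw_l\delta_{a_l}$ on $\mathbb T$.*

*(b) If $w>0$, $\sigma>0$ and $\operatorname{dist}(m(\xi),\mathcal D)\ge\rho$ with $\rho\in(0,1]$, then $\min_lw_l\ge k^{-Ck}\rho$, and every singular value of $J(\xi)$ is at least $k^{-Ck}\rho^4\min(1,\sigma)$.*

*(c) For every $y\in\mathbb R^{2k}$, the cone $\mathcal C_y=\{y+t(y'-y):y'\in\mathcal D,\ t\in\mathbb R\}$ lies in the zero set of a nonzero polynomial of degree at most $(6k^3)^{2k}$.*

*Proof.* See Appendix A.2. ∎

By (c), almost every segment ending at $y$ avoids $\mathcal D$ before its endpoint. By (b), the generator can move its moments in any direction while it stays away from $\mathcal D$ and from zero variance.

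**Remark 1.** Periodic features matter here. With polynomial moments and $k=2$, no generator has zero third cumulant and positive fourth cumulant. These moment vectors form a wall of codimension one, which a random segment can hit.

## 5 OGAT-GMM: An Optimistic Minimax Framework for Learning GMMs

Let $\widehat m$ and $\widehat\Phi$ be the averages of the two groups of features over the data. For $\lambda\in[0,1]$, the OGAT-GMM game is $\min_\theta\max_{f,h}V(\theta;f,h)$, where

$$V=\widehat{\mathbb E}[D_{f,h}(X)]-\mathbb E[D_{f,h}(G_\theta)]-\tfrac12|h|^2+\lambda\sum_lw_l|b_l|^2.\tag{5}$$

The last term will stop surplus components from spreading apart. The objective is $2\pi$-periodic in each $a_l$, and we always report $a_l$ in $[-\pi,\pi)$.

The inner maximum is infinite unless $m(\xi)=\widehat m$. In that case it equals

$$\mathcal L(\theta)=\tfrac12|\widehat\Phi-\Phi(\theta)|^2+\lambda\sum_lw_l|b_l|^2.$$

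We call $\theta$ an *$\eta$-solution* if $w$ is in the simplex, $\sigma\ge0$, $\zeta\in\mathcal K$, and

$$|m(\xi)-\widehat m|\le\eta,\qquad \mathcal L(\theta)\le\min_{\zeta'\in\mathcal K}\mathcal L(\xi,\zeta')+\eta^2.\tag{6}$$

To initialize, independently draw $w$ uniformly from the simplex, each $a_l$ uniformly from $[-1,1]$, and $\sigma$ uniformly from $[1/k,2/k]$. Set $\zeta_0=0$, $f_0=0$ and $h_0=\widehat\Phi-\Phi(\theta_0)$. Writing $r_t=\nabla_fV=\widehat m-m(\xi_t)$, alternate the generator and discriminator updates

$$\begin{aligned}
\xi_{t+1}&=\xi_t-\alpha\nabla_\xi V(\theta_t;f_t,h_t),\\
\zeta_{t+1}&=\Pi_{\mathcal K}\big(\zeta_t-\beta\nabla_\zeta V(\theta_t;f_t,h_t)\big),\\
h_{t+1}&=h_t+\nabla_hV(\theta_{t+1};f_t,h_t),\\
f_{t+1}&=f_t+\beta\big(r_t+\alpha^{-1}(r_{t+1}-r_t)\big),
\end{aligned}\tag{7}$$

where $\Pi_{\mathcal K}$ is Euclidean projection. By (4), an iteration costs $\mathrm{poly}(k,d)$ operations and one projection onto the positive semidefinite cone.

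The last update is optimistic ascent with a long look-ahead: the usual rule [10] has $2$ in place of $\alpha^{-1}$. To first order in the generator's step, the term $\alpha^{-1}(r_{t+1}-r_t)$ equals $-\nabla_f\frac12|\nabla_\xi V|^2$. It is thus also a finite-difference form of the gradient penalty in consensus optimization [5].

**Theorem 2.** *Let $\eta,\delta\in(0,1)$. There are stepsizes $\alpha,\beta$ and an iteration count*

$$T\le(k/\delta)^{O(k^2)}\,\eta^{-O(1)},$$

*depending only on $k,\eta,\delta$, with the following property. Fix any dimension, direction $u$, coefficient $\lambda\in[0,1]$, and data set with $|\widehat\Phi|\le3k$. With probability at least $1-\delta$ over the initialization, $\theta_T$ is an $\eta$-solution. On the same event, every iterate with $t\le T$ has $w>0$, $\sigma>0$ and*

$$\big|m(\xi_t)-\widehat m-(1-\alpha)^t\big(m(\xi_0)-\widehat m\big)\big|\le\eta.$$

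*Proof.* See Appendix A.3. ∎

The data in Theorem 2 need not come from a mixture. The bound on $\widehat\Phi$ is a normalization and holds whenever $\widehat{\mathbb E}|X|^2\le3$.

## 6 Theoretical Guarantees for $k$-component GMMs

We now show that solving the game recovers the target. The only condition fixes the unit of length. It holds after dividing the data by any upper bound on $\max_l|\mu_l^*|$ and $k\sqrt{\operatorname{tr}\Sigma^*}$.

**Condition 1.** $\max_l|\mu_l^*|\le1$ and $\operatorname{tr}\Sigma^*\le1/k^2$.

For $L\ge1$, call $u$ *$L$-regular* if

$$|\mu_l^*-\mu_{l'}^*|\le L\,|\langle u,\mu_l^*-\mu_{l'}^*\rangle|\ \text{ for all }l,l',\qquad \|\Sigma^*\|_{\rm op}\le L^2\,u^T\Sigma^*u.$$

Let $m^*$ and $\Phi^*$ be the feature expectations under $P^*$.

**Theorem 3.** *Assume Condition 1, and let $u$ be $L$-regular. Suppose that $|\widehat m-m^*|\le\eta$ and $|\widehat\Phi-\Phi^*|\le\eta$, and let $\theta$ be any $\eta$-solution. The following hold for absolute constants $C_1,C_2,C_3$.*

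*(i) For $\varepsilon\in(0,1)$, if $\lambda=(\varepsilon/kL)^{C_1k}$ and $\eta\le(\varepsilon/kL)^{C_2k^2}$, then $\mathrm{Err}\le\varepsilon$.*

*(ii) Suppose all $k$ target weights are at least $w_{\min}>0$ and the means are pairwise at least $\Delta\in(0,1]$ apart. Let $K=(kL/\Delta)^{C_3k}w_{\min}^{-C_3}$. If $\lambda=0$ and $\eta\le1/K$, then $\mathrm{Err}\le K\eta$.*

*Proof.* See Appendix A.4. ∎

Combining the optimization and approximation guarantees with a generalization bound gives our main result.

**Theorem 4.** *Let $P^*$ be any mixture of at most $k$ Gaussians in $\mathbb R^d$ with a shared covariance, scaled to satisfy Condition 1. Let $\varepsilon,\delta\in(0,1)$. Run OGAT-GMM for $T$ iterations on $n$ independent samples. In each case below, the final generator has $\mathrm{Err}\le\varepsilon$ with probability at least $1-\delta$.*

*(i) With hyperparameters depending only on $k,d,\varepsilon,\delta$, and no further assumption, one can take*

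$$n,\ T\le\Big(\frac{kd}{\varepsilon\delta}\Big)^{O(k^2)}.$$

*(ii) Under the assumptions on $w_{\min}$ and $\Delta$ in Theorem 3(ii), with hyperparameters also depending on these two numbers, one can take*

$$n\le K_*/\varepsilon^2,\qquad T\le(k/\delta)^{O(k^2)}(K_*/\varepsilon)^{O(1)},\qquad K_*=\Big(\frac{kd}{\Delta\delta}\Big)^{O(k)}w_{\min}^{-O(1)}.$$

*Proof.* See Appendix A.5. ∎

**Remark 2.** OGAT-GMM reads the data only through expectations. Statistical query algorithms require complexity $d^{\Omega(k)}$ to learn shared-covariance mixtures [34]. After rescaling, the hard instances have $1/\Delta=\mathrm{poly}(k,d)$ and weights depending only on $k$. The exponent of $d$ in (ii) therefore has the optimal order for such algorithms.

**Remark 3.** The theorems concern the particular discriminator (3), with stepsizes and a stopping time chosen for the desired accuracy. The constants are not optimized, and we make no claim about practical performance. We leave open whether the exponent in (i) can be reduced to $O(k)$, and whether a similar theorem holds for unequal covariances.

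## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\psi(a,s)=\mathbb E\varphi(a+\sqrt sZ)$ for $s>0$. This function is smooth, is analytic in $a$, and satisfies $\partial_s\psi=\frac12\psi''$, where primes denote derivatives in $a$. Abbreviate $\psi(a)=\psi(a,1)$.

Suppose first that the affine hull of $\psi(\mathbb R)$ has dimension at most $2k-2$. Unit-variance mixtures with positive weights and $a_1<\dots<a_k$ form an open set of dimension $2k-1$. By invariance of domain, two distinct ones have the same feature mean. Taking one as the target makes the other a global minimizer, as required.

Otherwise, there are $2k-1$ linear functionals of $\psi(\cdot)$ that are linearly independent together with the constant function. These $2k$ functions are analytic, so their Wronskian is nonzero somewhere. Near such a point, Hermite interpolation with $2k$ conditions is uniquely solvable: in divided-difference form, its matrix tends to the Wronskian matrix up to factorials.

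Choose distinct nodes $a_1,\dots,a_{k-1}$ there, with multiplicities $3,3,2,\dots,2$. It follows that the vectors

$$\psi(a_l)-\psi(a_1)\ \ (l\ge2),\qquad\psi'(a_l)\ \ (l\ge1),\qquad\psi''(a_2),\qquad\psi''(a_1)$$

are linearly independent. Choose positive weights $w_1,\dots,w_{k-1}$ with $w_2$ so close to one that independence persists when $\psi''(a_2)$ is replaced by $\sum_lw_l\psi''(a_l)$.

Let $\Psi$ be the feature mean of the $(k-1)$-component model, and let $\bar\theta_0=(w,a,1)$. Then $D\Psi(\bar\theta_0)$ is injective. Its range contains $\sum_lw_l\psi''(a_l)$ but not $\psi''(a_1)$. Let $v\ne0$ be the component of $\psi''(a_1)$ orthogonal to this range. The sum $\sum_lw_l\langle v,\psi''(a_l)\rangle$ vanishes and its first term is positive. Hence $\langle v,\psi''(a_l)\rangle<0$ for some $l$, which we fix.

Define $P^*$ by splitting component $1$ into equal halves at $a_1\pm\sqrt{2\tau/w_1}$. Its feature mean is $\Psi(\bar\theta_0)+\tau\psi''(a_1)+O(\tau^2)$. At $\tau=0$, the $(k-1)$-component loss has a positive definite Hessian at $\bar\theta_0$. The implicit function theorem gives a local minimizer $\bar\theta_\tau\to\bar\theta_0$ with residual

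$$r=\mathbb E_{P^*}\varphi-\Psi(\bar\theta_\tau)=\tau v+o(\tau).$$

Let $\psi_l''$ denote $\psi''$ at component $l$ of $\bar\theta_\tau$. Fix $\tau>0$ small enough that $\langle r,\psi_l''\rangle<0$. Split component $l$ into two identical halves, obtaining a $k$-component parameter $\theta^\dagger$.

For $\theta$ near $\theta^\dagger$, merge these two components at their weighted average $\bar a$, and call the result $\bar\theta$. Let $Q=w'(a'-\bar a)^2+w''(a''-\bar a)^2\ge0$, where $(w',a')$ and $(w'',a'')$ are their weights and means. By Taylor's theorem, the feature mean of $\theta$ is $\Psi(\bar\theta)+\frac Q2(\psi_l''+o(1))$ as $\theta\to\theta^\dagger$. Consequently, near $\theta^\dagger$,

$$\mathrm{loss}(\theta)=\mathrm{loss}(\bar\theta)-\tfrac Q2\big(\langle r,\psi_l''\rangle+o(1)\big)\ge\mathrm{loss}(\bar\theta)\ge\mathrm{loss}(\bar\theta_\tau)=\mathrm{loss}(\theta^\dagger).$$

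Since $r\ne0$, this local minimizer differs from the target. ∎

### A.2 Proof of Proposition 1

We begin with two lemmas. For nodes $a_1,\dots,a_{k'}\in\mathbb T$, with $1\le k'\le k$ and repetitions allowed, define the *node polynomial*

$$q(x)=\prod_{l=1}^{k'}|e^{ix}-e^{ia_l}|^2.$$

It is a nonnegative trigonometric polynomial of degree $k'$, bounded by $4^k$. For a function $F$ from $\mathbb T$ to a real Euclidean space, with Fourier coefficients $F_j$, put $\|F\|_*=\sum_j(1+|j|)^{2k}|F_j|$.

If $R$ is a real linear functional with $R(1)=0$, and $p$ is a real trigonometric polynomial of degree at most $k'$, then Parseval's identity gives

$$|R(p)|\le2\|p\|_\infty\Big(\sum_{j=1}^{k'}|R(e^{ijx})|^2\Big)^{1/2}.\tag{8}$$

We also use Bernstein's inequality $\|p'\|_\infty\le k\|p\|_\infty$.

**Lemma 3.** *Let $\|F\|_*<\infty$.*

*(a) There is a trigonometric polynomial $p$ of degree at most $k'$ with $|F-p|\le\|F\|_*\,q$ everywhere. In particular, $\|p\|_\infty\le5^k\|F\|_*$, and $p=F$ and $p'=F'$ at the nodes.*

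*(b) Let $\nu,\nu'$ be probability measures, with $\nu$ supported on the nodes. If their first $k'$ moments differ by at most $\eta$ in Euclidean norm, then, for scalar $F$,*

$$\int q\,d\nu'\le2\cdot4^k\eta,\qquad\Big|\int F\,d(\nu-\nu')\Big|\le C^k\eta\|F\|_*.$$

*Proof.* Write $z=e^{ix}$ and $z_l=e^{ia_l}$. For $j\ge0$, divide $z^{j+k'}$ by $\prod_l(z-z_l)^2$. The remainder has degree below $2k'$. The quotient is zero if $j<k'$. Otherwise it is the complete homogeneous symmetric polynomial of degree $j-k'$ in $z,z_1,z_1,\dots,z_{k'},z_{k'}$, which is a sum of $\binom{j+k'}{2k'}\le(1+j)^{2k}$ terms of modulus one.

Dividing the remainder by $z^{k'}$ gives $p_j$ of degree at most $k'$ with $|e^{ijx}-p_j|\le(1+j)^{2k}q$. Set $p_{-j}=\overline{p_j}$ and $p=\sum_jF_jp_j$. This proves (a).

The first bound in (b) follows from (8) and $\int q\,d\nu=0$. For the second, (a) and (8) give

$$\Big|\int F\,d(\nu-\nu')\Big|\le2\eta\|p\|_\infty+\|F\|_*\int q\,d\nu'.\qquad∎$$

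For a generator with $w$ in the simplex, let $q$ be the node polynomial of $a_1,\dots,a_k$, and let $q_l$ omit the node $a_l$. Define

$$A_l=w_lq_l(a_l),\qquad A=\min(1,A_1,\dots,A_k).$$

**Lemma 4.** *Regard $m$ as a function of $(w,a,s)$, where $s=\sigma^2\ge0$. If $A>0$, every tangent vector $v=(\dot w,\dot a,\dot s)$ satisfies*

$$|v|\le C^kA^{-3}e^{k^2s/2}\,|Dm[v]|.$$

*Hence the singular values of $J(\xi)$ are at least $C^{-k}A^3e^{-k^2\sigma^2/2}\min(1,\sigma)$.*

*Proof.* Define

$$R(p)=\sum_l\dot w_lp(a_l)+\sum_lw_l\dot a_lp'(a_l)+\tfrac{\dot s}2\sum_lw_lp''(a_l).$$

Then $R(1)=0$ and $Dm[v]_j=e^{-j^2s/2}R(e^{ijx})$. By (8), every $p$ of degree at most $k$ with $\|p\|_\infty\le4^k$ satisfies $|R(p)|\le N:=2\cdot4^ke^{k^2s/2}|Dm[v]|$. We use three such polynomials.

For $p=q$, we have $R(p)=\dot s\sum_lA_l$. Thus $|\dot s|\le N/A$.

For $p(x)=q_l(x)\sin(x-a_l)$, the first two sums in $R(p)$ total $A_l\dot a_l$. Thus $A_l|\dot a_l|\le N+k^24^k|\dot s|$, and $|\dot a_l|\le C^kN/A^2$.

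For $p=q_l$, we obtain $q_l(a_l)|\dot w_l|\le N+k4^k|\dot a_l|+k^24^k|\dot s|$. Since $q_l(a_l)\ge A$, this gives $|\dot w_l|\le C^kN/A^3$.

The statement about $J$ follows from $\dot s=2\sigma\dot\sigma$. ∎

**Part (a).** We prove the claim for arbitrary real values of $s$, which will be useful later. Suppose $\nu,\nu'$ have at most $k$ atoms, $s\le s'$, and $e^{-j^2s/2}\nu_j=e^{-j^2s'/2}\nu'_j$ for $1\le j\le k$. Then $\nu$ and $\nu'*\mathcal N(0,s'-s)$ have the same moment vector. Lemma 3(b) with $\eta=0$ shows that they are equal on $\mathbb T$. Since $\nu$ is atomic, $s=s'$ and $\nu=\nu'$.

**Part (b).** Let $\nu=\sum_lw_l\delta_{a_l}$. We show that

$$\operatorname{dist}(m(\xi),\mathcal D)\le k^{Ck}\min_lA_l,\qquad\operatorname{dist}(m(\xi),\mathcal D)\le2e^{-k^2\sigma^2/2}.\tag{9}$$

Lemma 4 and $w_l\ge4^{-k}A_l$ then give the claim.

Let $\tau\in[0,1]$ be the smallest eigenvalue of $H(\nu)$. The function $q_l$ is the squared modulus of a monic polynomial in $e^{ix}$ of degree $k-1$, whose coefficient vector has norm at least one. Hence $\tau\le\int q_l\,d\nu=A_l$.

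By Lemma 1, $H(\nu)-\tau I=(1-\tau)H(\nu')$ for a probability measure $\nu'$ with at most $k-1$ atoms. (If $\tau=1$, any such measure will do.) Thus $|\nu_j-\nu_j'|\le\tau$ for $1\le j<k$. Apply Lemma 3(b) with $k'=k-1$, nodes supporting $\nu'$, and $F=\cos kx,\ \sin kx$. It gives $|\nu_k-\nu_k'|\le k^{Ck}\tau$. Since $(e^{-j^2\sigma^2/2}\nu'_j)_j\in\mathcal D$, the first bound follows.

If $m_j(\xi)=0$ for all $j<k$, the second bound follows from $0\in\mathcal D$. Otherwise, consider the $k\times k$ Hermitian Toeplitz matrix with unit diagonal and entries $e^{j^2s'/2}m_j(\xi)$, $1\le j<k$. It is positive semidefinite at $s'=\sigma^2$ and is not for large $s'$. At some $s'\ge\sigma^2$ it is therefore positive semidefinite and singular. Lemma 1 gives a point of $\mathcal D$, with $v=e^{-s'/2}$, that agrees with $m(\xi)$ in its first $k-1$ coordinates. Both last coordinates have modulus at most $e^{-k^2\sigma^2/2}$. This proves (9).

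**Part (c).** The cone is parameterized by the $2k-1$ variables

$$t,\quad v,\quad w_1,\dots,w_{k-2},\quad e^{ia_1},\dots,e^{ia_{k-1}}.$$

Each of its $2k$ real coordinates is a Laurent polynomial in these variables with exponents in $[-k^2,k^2]$. Substitution therefore maps the real polynomials of degree at most $N$ on $\mathbb R^{2k}$ into a space of real dimension at most $2(3k^2N)^{2k-1}$. The domain has dimension at least $(N/2k)^{2k}$. For $N=(6k^3)^{2k}$, this equals $3k^2(3k^2N)^{2k-1}$. The substitution map has a nonzero kernel, which proves the claim. ∎

### A.3 Proof of Theorem 2

Write $y_\omega=\widehat m+\omega(m(\xi_0)-\widehat m)$ for $\omega\in[0,1]$. The first two lemmas show that the generator is well conditioned near this segment.

**Lemma 5.** *For some $\rho\in(0,1]$ depending only on $k,\delta$, with $\rho\ge(\delta/k)^{Ck^2}$, we have $\operatorname{dist}(m(\xi_0),\mathcal C_{\widehat m})\ge\rho$ with probability at least $1-\delta$.*

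*Proof.* Let $\mathcal E$ be the event that all initial weights and all gaps $|a_l-a_{l'}|$ are at least $\delta/(4k^2)$. Since $\Pr(w_l<x)\le kx$ and $\Pr(|a_l-a_{l'}|<x)\le x$, this event has probability at least $1-\delta/2$.

On $\mathcal E$ we have $A\ge(\delta/k)^{Ck}$ and $\sigma\in[1/k,2/k]$. Lemma 4 gives $|\det J|\ge(\delta/k)^{Ck^2}$. By Proposition 1(a), $m$ is at most $k!$-to-one there. The density of $\xi_0$ is at most $k^k$, so the change-of-variables formula yields

$$\Pr\big(\mathcal E,\ m(\xi_0)\in U\big)\le(k/\delta)^{Ck^2}\operatorname{vol}(U)$$

for every measurable $U$.

The vector $m(\xi_0)$ lies in the ball of radius $\sqrt k$. By Proposition 1(c) and Lemma 2, the part of this ball within distance $\rho$ of $\mathcal C_{\widehat m}$ has volume at most $k^{Ck}\rho$, provided $\rho\le k^{-Ck}$. Taking $\rho=(\delta/k)^{C'k^2}$ with $C'$ large makes the displayed probability at most $\delta/2$. ∎

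**Lemma 6.** *Let $\omega_0\in(0,1]$ and $\kappa=(2^{-k^2}\omega_0\rho)^{C'}$, with $C'$ a large absolute constant. On the event of Lemma 5, suppose that $w>0$, $\sigma>0$ and $|m(\xi)-y_\omega|\le\kappa$ for some $\omega\in[\omega_0,1]$. Then every $w_l$, the parameter $\sigma$, and every singular value of $J(\xi)$ is at least $\kappa$.*

*Proof.* For $y'\in\mathcal D$,

$$|y_\omega-y'|=\omega\,\big|m(\xi_0)-\big(\widehat m+\omega^{-1}(y'-\widehat m)\big)\big|\ge\omega_0\rho.$$

Hence $\operatorname{dist}(m(\xi),\mathcal D)\ge\omega_0\rho/2$. By Proposition 1(b), it remains to bound $\sigma$ below.

Let $q$ be the node polynomial of $\xi$. It vanishes to second order at each $a_l$, so

$$\mathbb E\,q(a_Y+\sigma Z_1)\le k^24^k\sigma^2.$$

The vector $y_\omega$ is the moment vector of a probability measure that mixes the projected data, with weight $1-\omega$, and the projected initial generator, with weight $\omega$. Since the initial standard deviation lies in $[1/k,2/k]$, the latter has density at least $e^{-Ck^2}$ on $\mathbb T$. The average of $q$ over $\mathbb T$ is at least one, by Parseval's identity for a monic polynomial. Thus (8) gives

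$$k^24^k\sigma^2\ge\omega_0e^{-Ck^2}-2\cdot4^k\kappa.$$

For $C'$ large, $\sigma^2\ge\omega_0e^{-Ck^2}$ with $C$ independent of $C'$, and all the claimed bounds follow. ∎

We now work on the event of Lemma 5.

**Choice of parameters.** Let $\Omega$ be the convex set on which $w$ lies in the simplex, $\zeta\in\mathcal K$ and $|S|\le4k$, with $a$ and $\sigma$ unrestricted. For $0\le j\le k$, the functions $e^{-j^2\sigma^2/2}$ and $j\sigma e^{-j^2\sigma^2/2}$ and their first two derivatives are bounded by $Ck^2$. By (4) and $|\widehat\Phi|\le3k$, there is therefore a number $M=k^{O(1)}$, independent of $d$, that bounds $\mathcal L$ and the operator norms of the first two derivatives of $m$ and $\mathcal L$ on $\Omega$. Take $M\ge20k$, so that also $|r_t|\le2\sqrt k\le M$ on $\Omega$.

Apply Lemma 6 with $\omega_0=\eta/(4M)$, and set

$$\beta=\frac1{M^2},\qquad E=\frac{\kappa^2\eta^4}{32M^5},\qquad\alpha=\frac{\kappa^2E}{4M^4}.$$

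Let $T$ be the first integer with $(1-\alpha)^T\le\eta/(2M)$. Then

$$\frac1{2\alpha}\le T\le1+\frac1\alpha\log\frac{2M}\eta,$$

which is the stated iteration bound. Also, $(1-\alpha)^t\ge\omega_0$ for all $t\le T$.

**The moments follow the segment.** The update of $h$ gives $h_t=\widehat\Phi-\Phi(\theta_t)$. Put $\bar f_t=(\alpha/\beta)f_t$ and $J_t=J(\xi_t)$. Then (7) becomes

$$\begin{aligned}
\xi_{t+1}-\xi_t&=\beta J_t^T\bar f_t-\alpha\nabla_\xi\mathcal L(\theta_t),\\
\zeta_{t+1}&=\Pi_{\mathcal K}\big(\zeta_t-\beta\nabla_\zeta\mathcal L(\theta_t)\big),\\
\bar f_{t+1}&=\bar f_t+\alpha r_t+(r_{t+1}-r_t).
\end{aligned}\tag{10}$$

The last line says that $r_{t+1}-\bar f_{t+1}=(1-\alpha)(r_t-\bar f_t)-\alpha\bar f_t$. Since $\bar f_0=0$, summing this recursion gives

$$|r_t-(1-\alpha)^tr_0|\le2\max_{t'\le t}|\bar f_{t'}|.\tag{11}$$

We prove by induction that, for $t\le T$, we have $\theta_t\in\Omega$, positive $w$ and $\sigma$, and $|\bar f_t|\le E$. These hold at $t=0$. Suppose they hold up to some $t<T$.

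By (11), $m(\xi_t)$ is within $2E\le\kappa$ of $y_{(1-\alpha)^t}$, so Lemma 6 applies. By (10),

$$|\xi_{t+1}-\xi_t|\le E/M+\alpha M\le E<\kappa.\tag{12}$$

The weights and $\sigma$ therefore stay positive. The new matrix $S$ is the positive part of

$$(1-\beta)S+\beta\Big(\widehat{\mathbb E}[X_\perp X_\perp^T]-\sum_lw_lb_lb_l^T-cc^T\Big),$$

whose norm is at most $(1-\beta)4k+\beta(3k+2)\le4k$. Thus $\theta_{t+1}\in\Omega$.

By Taylor's theorem, $r_{t+1}-r_t$ differs from $-J_t(\xi_{t+1}-\xi_t)$ by at most $ME^2/2$. Substitution in (10) shows that $\bar f_{t+1}$ differs by at most this amount from

$$(I-\beta J_tJ_t^T)\bar f_t+\alpha r_t+\alpha J_t\nabla_\xi\mathcal L(\theta_t).$$

The square matrix $J_t$ has singular values in $[\kappa,M]$. Therefore

$$|\bar f_{t+1}|\le\Big(1-\frac{\kappa^2}{M^2}\Big)E+2\alpha M^2+\frac{ME^2}2\le E,$$

because each of the last two terms is at most $\kappa^2E/(2M^2)$. This closes the induction. Equation (11) now gives the claimed bound along the trajectory, and $|r_T|\le\eta/2+2E\le\eta$.

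**The remaining parameters approach their optimum.** Let

$$\Gamma_t=\mathcal L(\theta_t)-\min_{\zeta\in\mathcal K}\mathcal L(\xi_t,\zeta).$$

For given $b,c$, the optimal $S$ is the positive part of $\widehat{\mathbb E}[X_\perp X_\perp^T]-\sum_lw_lb_lb_l^T-cc^T$. The minimum is thus attained with $|S|\le4k$, and its value is $M$-Lipschitz in $\xi$.

Write $\zeta_t=(b,c,S)$, and let $\zeta'=(b',c',S')$ be a minimizer. Define

$$\widetilde\zeta=\Big(b',\ c',\ S'+\sum_lw_l(b'_l-b_l)(b'_l-b_l)^T+(c'-c)(c'-c)^T\Big)\in\mathcal K.$$

Then $|\widetilde\zeta-\zeta_t|\le M$. Direct differentiation of (4) gives the identity

$$D_\zeta\Phi(\theta_t)[\widetilde\zeta-\zeta_t]=\Phi(\xi_t,\zeta')-\Phi(\theta_t).$$

Convexity of the squared norm, applied to both terms of $\mathcal L$, now yields $\langle\nabla_\zeta\mathcal L(\theta_t),\widetilde\zeta-\zeta_t\rangle\le-\Gamma_t$.

The projected step minimizes

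$$\langle\nabla_\zeta\mathcal L(\theta_t),\zeta-\zeta_t\rangle+\frac{|\zeta-\zeta_t|^2}{2\beta}$$

over $\mathcal K$. Since $\beta\le1/M$, this minimum bounds $\mathcal L(\xi_t,\zeta_{t+1})-\mathcal L(\theta_t)$ from above. Evaluate the expression at $\zeta=\zeta_t+\Gamma_tM^{-4}(\widetilde\zeta-\zeta_t)$, which is feasible because $\Gamma_t\le M$. Using (12) for the change in $\xi$, we obtain

$$\Gamma_{t+1}\le\Gamma_t-\frac{\Gamma_t^2}{2M^4}+2ME\le\Gamma_t-\frac{\Gamma_t^2}{2M^4}+\frac{\eta^4}{16M^4}.$$

If $\Gamma_t\ge\eta^2/2$, the gap decreases by at least $\eta^4/(16M^4)$. Otherwise, $\Gamma_{t+1}\le\eta^2$. Since $\Gamma_0\le M$ and $T\ge1/(2\alpha)\ge1+16M^5/\eta^4$, we conclude that $\Gamma_T\le\eta^2$. Both requirements in (6) hold. ∎

### A.4 Proof of Theorem 3

Write the target in the form (2), with parameters $(\xi^*,\zeta^*)$. Condition 1 gives $\zeta^*\in\mathcal K$, $|a_l^*|\le1$ and $\sigma^*\le1/k$. Regularity gives $|c^*|\le\|\Sigma^*\|_{\rm op}^{1/2}\le L\sigma^*$. Let $\nu=\sum_lw_l\delta_{a_l}$ and $\nu^*=\sum_lw_l^*\delta_{a_l^*}$ on $\mathbb T$. The hypotheses imply $|m(\xi)-m^*|\le2\eta$.

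Both parts compare $\zeta$ with a point $\zeta^\circ=(b^\circ,c^*,S^*)\in\mathcal K$. Define

$$v_l=b_l-b_l^\circ,\qquad v_0=\sigma(c-c^*),\qquad\Xi=\Phi(\theta)-\Phi(\xi,\zeta^\circ).$$

For $F:\mathbb T\to\mathbb R^{d-1}$, put

$$B(F)=\sum_{l=1}^kw_l\big(\langle v_l,F(a_l)\rangle+\langle v_0,F'(a_l)\rangle\big).$$

The block of $\Xi$ at frequency $j$ is $e^{-j^2\sigma^2/2}\sum_lw_l(v_l+ijv_0)e^{ija_l}$. If $\sigma\le2/k$, Parseval's identity therefore gives

$$|B(p)|\le C|\Xi|\,\|p\|_\infty\tag{13}$$

for every vector-valued trigonometric polynomial $p$ of degree at most $k$. Comparing the covariance blocks, and using the last block of (4), also gives

$$|\Sigma-\Sigma^*|\le|\sigma^2-\sigma^{*2}|+2|v_0|+2|\sigma-\sigma^*||c^*|+|\Xi|+2\sum_lw_l|v_l|.\tag{14}$$

**Part (i).** For $\ell\in(0,1]$, let $F^\ell(x)=\mathbb EF(x+U)$, where $U$ is a sum of $2k+2$ independent uniform variables on $[-\ell/(2k+2),\ell/(2k+2)]$. Then $|U|\le\ell$ and $|\mathbb Ee^{ijU}|\le((2k+2)/(|j|\ell))^{2k+2}$ for $j\ne0$. Hence

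$$\|F^\ell\|_*\le(Ck/\ell)^{2k+2}\|F\|_\infty.\tag{15}$$

*Step 1: the projected mixture.* We claim that

$$\gamma:=W_1^{\mathbb T}(\nu,\nu^*)+|\sigma-\sigma^*|\le C^k\eta^{1/(2k+3)}.\tag{16}$$

Label the pairs $(\nu,\sigma)$ and $(\nu^*,\sigma^*)$ as $(\nu_\pm,\sigma_\pm)$ so that $\sigma_-\le\sigma_+$. Put $\tau=(\sigma_+^2-\sigma_-^2)^{1/2}$ and $\nu'=\nu_+*\mathcal N(0,\tau^2)$. Since $\sigma_-\le1/k$, the moment vectors of $\nu_-$ and $\nu'$ differ by at most $2e^{1/2}\eta\le4\eta$. For the node polynomial $q$ of $\nu_-$, Lemma 3(b) gives $\int q\,d\nu'\le8\cdot4^k\eta$.

If $\tau>0$, the density of $\nu'$ on $\mathbb T$ is at most $1/\tau_1$, where $\tau_1=\min(\tau,1)$. At least half of its mass is therefore at distance at least $\tau_1/(4k)$ from all nodes. On that set, $q\ge(\tau_1/8k)^{2k}$. It follows that $\tau_1\le Ck\eta^{1/(2k)}$. For $C_2$ large this is below one, so it also bounds $\tau$. Both $|\sigma-\sigma^*|$ and $W_1^{\mathbb T}(\nu_+,\nu')$ are at most $\tau$.

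Next let $F$ be 1-Lipschitz on $\mathbb T$, normalized so that $|F|\le\pi$. Lemma 3(b) and (15) give

$$\Big|\int F\,d(\nu_--\nu')\Big|\le2\ell+C^k\eta(Ck/\ell)^{2k+2}.$$

Taking $\ell=k\eta^{1/(2k+3)}\le1$ and using Kantorovich duality proves (16).

*Step 2: comparison with a Lipschitz interpolant.* From now on, set $\ell=\varepsilon^2/(1800kL)$. Choose $C_1$ large, and then $C_2$ large, so that

$$\lambda\le\ell^2,\qquad C^k\sqrt\lambda\,(Ck/\ell)^{2k+2}\le\ell,\qquad k^CL\gamma+\eta\le\lambda\tag{17}$$

for the absolute constants appearing below. This is possible by (16) and $\varepsilon/(kL)\le1/2$. In particular, $\sigma\le2/k$.

By regularity, $|b_l^*-b_{l'}^*|\le L|a_l^*-a_{l'}^*|$. Piecewise linear interpolation therefore gives an $L$-Lipschitz map $g:\mathbb T\to\mathbb R^{d-1}$ with $g(a_l^*)=b_l^*$ and $|g|\le1$. The arc through $\pi$ has length greater than $2$, so the slope there is at most one.

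Set $b_l^\circ=g(a_l)$. By (4), $\Phi(\xi,\zeta^\circ)$ is the integral against $\nu$ of a function of $(a,\sigma)$ with Lipschitz constant at most $k^CL$. Replacing $(\nu,\sigma)$ by $(\nu^*,\sigma^*)$ gives $\Phi^*$. Thus

$$|\Phi(\xi,\zeta^\circ)-\widehat\Phi|\le k^CL\gamma+\eta\le\lambda.$$

Applying (6) with the competitor $\zeta^\circ$ gives

$$\tfrac12|\Phi(\theta)-\widehat\Phi|^2+\lambda\sum_lw_l|b_l|^2\le2\lambda^2+\lambda\sum_lw_l|b_l^\circ|^2.$$

Consequently,

$$\sum_lw_l\big(|b_l|^2-|b_l^\circ|^2\big)\le2\lambda,\qquad|\Xi|\le4\sqrt\lambda.\tag{18}$$

*Step 3: the means and covariance.* The functional $B$ depends only on values and first derivatives at the nodes. By Lemma 3(a), (13), (15), (17) and (18), every bounded $F$ satisfies

$$|B(F^\ell)|\le\ell\,\|F\|_\infty.\tag{19}$$

Let $\mathcal U$ be the union of the arcs of radius $\ell$ around the nodes. Let $\chi$ be the continuous periodic function with $\chi(0)=0$, slope one on $\mathcal U$, and constant negative slope elsewhere. Then $|\chi|\le2k\ell\le1$, and $\chi^\ell$ has derivative one at every node. If $v_0\ne0$, apply (19) to $F=\chi v_0/|v_0|$. Since $|v_l|\le2$, we obtain

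$$|v_0|\le\ell+4k\ell\le5k\ell.$$

Next apply (19) to $g$. Since $|g^\ell-g|\le L\ell$ and $|(g^\ell)'|\le L$,

$$\Big|\sum_lw_l\langle v_l,b_l^\circ\rangle\Big|\le\ell+2L\ell+L|v_0|\le8kL\ell.$$

Combining this with (18) yields

$$\sum_lw_l|v_l|^2=\sum_lw_l\big(|b_l|^2-|b_l^\circ|^2\big)-2\sum_lw_l\langle v_l,b_l^\circ\rangle\le18kL\ell=(\varepsilon/10)^2.$$

Move each fitted mean $(a_l,b_l)$ to $(a_l,g(a_l))$, at total cost at most $\varepsilon/10$. Then use an optimal coupling of $\nu$ and $\nu^*$ on $\mathbb T$. For $a\in[-\pi,\pi)$ and $a^*\in[-1,1]$, the distance $|a-a^*|$ is at most twice the circular distance. The Wasserstein term of $\mathrm{Err}$ is therefore at most $\varepsilon/10+(2+L)\gamma$. Adding (14),

$$\mathrm{Err}\le\tfrac3{10}\varepsilon+(6+L)\gamma+10k\ell+4\sqrt\lambda\le\varepsilon.$$

**Part (ii).** Let $K'$ denote a bound of the form $(kL/\Delta)^{Ck}w_{\min}^{-C}$, whose constant may increase between occurrences. We take $C_3$ large enough that $\eta\le1/K$ meets each smallness requirement below.

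At the target, $A\ge w_{\min}(\Delta/2L)^{2k}$. By Lemma 4, the derivative of $m$ in the coordinates $(w,a,s)$ has inverse norm at most $K'$ there. Extend the formula for $m$ to negative $s$. Its second derivative is at most $k^C$ on a ball of radius $1/k^2$ around the target.

The quantitative inverse function theorem now gives a preimage of $m(\xi)$ within distance $K'\eta$ of the target. This preimage has positive weights and distinct nodes. Proposition 1(a), which was proved for all real $s$, identifies it with the fitted parameters. After relabeling,

$$\big|(w,a,\sigma^2)-(w^*,a^*,\sigma^{*2})\big|\le K'\eta.\tag{20}$$

In particular, the fitted generator has $A\ge1/K'$ and $\sigma\le2/k$. Moreover,

$$|\sigma-\sigma^*||c^*|\le L\sigma^*|\sigma-\sigma^*|\le L|\sigma^2-\sigma^{*2}|\le K'\eta.$$

Take $\zeta^\circ=\zeta^*$. These bounds and (4) give $|\Phi(\xi,\zeta^*)-\widehat\Phi|\le K'\eta$. Since $\lambda=0$, (6) implies $|\Xi|\le K'\eta$.

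For a unit vector $y\in\mathbb R^{d-1}$,

$$B\big(q_l\sin(\cdot-a_l)\,y\big)=A_l\langle v_0,y\rangle,\qquad B(q_l\,y)=A_l\langle v_l,y\rangle+w_lq_l'(a_l)\langle v_0,y\rangle.$$

By (13), the first identity gives $|v_0|\le K'\eta$, and the second then gives $|v_l|\le K'\eta$. Together with (20), this bounds the errors of all weights and means, and hence the Wasserstein term. Equation (14) bounds the covariance error. ∎

### A.5 Proof of Theorem 4

For a fixed unit vector $v$ and a uniform unit vector $u$, we have $\Pr(|\langle u,v\rangle|<x)\le x\sqrt d$. Apply this to the directions of the nonzero differences $\mu_l^*-\mu_{l'}^*$ and to a top eigenvector of $\Sigma^*$. There are at most $k^2$ such vectors. Hence $u$ is $L$-regular for $L=3k^2\sqrt d/\delta$ with probability at least $1-\delta/3$.

Condition 1 gives $\mathbb E|X|^2\le5/4$ and $\mathbb E|X|^4\le C$. For every fixed $u$,

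$$\mathbb E\big[|\widehat m-m^*|^2+|\widehat\Phi-\Phi^*|^2\big]\le\frac{k+(k+1)\mathbb E|X|^2+\mathbb E|X|^4}n\le\frac{Ck}n.$$

If $n\ge Ck/(\delta\eta^2)$, Markov's inequality shows that both deviations are at most $\eta$ with probability at least $1-\delta/3$. Since $|\Phi^*|\le2k$, we then also have $|\widehat\Phi|\le3k$.

The initialization is independent of $u$ and the data. Conditionally on them, Theorem 2 with failure probability $\delta/3$ produces an $\eta$-solution within $(k/\delta)^{O(k^2)}\eta^{-O(1)}$ iterations.

All the hypotheses of Theorem 3 therefore hold with probability at least $1-\delta$. For (i), take $\lambda=(\varepsilon/kL)^{C_1k}$ and $\eta=(\varepsilon/kL)^{C_2k^2}$. For (ii), take $\lambda=0$ and $\eta=\varepsilon/K$. Substituting these values into the bounds on $n$ and $T$ proves the theorem. ∎
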